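# Asymptotic Normality of Linear Consensus via a Single Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors that fit overlapping parts of a graphical model can merge their results by weighted averaging. Liu & Ihler (2012) showed that the merged estimator is consistent and asymptotically normal, and identified its variance. We give a short, self-contained proof for general matrix weights and without concavity. Each local estimator is compared with one explicit competitor, and the resulting inequality gives its rate and its linear expansion together. We need no score equation, uniform law of large numbers or quoted theorem on M-estimators. The same inequality proves existence and consistency for pseudo-likelihood components, and a similar comparison proves the "any-time" property of ADMM.

## 1. Introduction

In a sensor network, moving raw data is costly, so it is attractive to let each node fit the parameters around it and then reconcile the answers. Liu & Ihler (2012) developed this approach for graphical models. Their main result, Theorem 4.1, gives the limit law of a linear combination of local estimators with estimated weights, and underlies their choice of optimal weights.

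All sensors observe parts of the same samples, so their errors are dependent. Normality of each local estimator therefore does not by itself give normality of the combination. The work lies in showing that each error is, to first order, a sample average. We prove this directly, using dominated convergence and one comparison of objective values.

Section 2 reviews the model and explains the idea. Section 3 defines the estimators and states the assumptions. Section 4 contains the main theorem and its full proof, Section 5 compares it with earlier arguments, and Section 6 concludes. The companion results are proved in Appendix A. Results 3.1 and 4.1–4.3 are numbered as in Liu & Ihler (2012).

## 2. Background

### 2.1. Graphical models and local data

Let $x^1,\dots,x^n$ be independent samples from $p(x|\theta^*)$, where

$$p(x|\theta)=\exp\big(\theta^Tu(x)-\log Z(\theta)\big),\qquad x=[x_1,\dots,x_p], \tag{1}$$

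is a density with respect to a product measure. The parameters $\theta_\alpha$ and statistics $u_\alpha(x_\alpha)$ are indexed by a family $\mathcal I$ of nonempty sets of nodes. Sensor $i$ estimates the block $\beta_i=\{\alpha\in\mathcal I: i\in\alpha\}$ from its own data and those of its neighbors $\mathcal N(i)$. The model is fixed and $n\to\infty$.

**Notation.** Moments are taken under $\theta^*$, and derivatives are with respect to $\theta$. For a function $g$ of one sample, $\hat g=\frac1n\sum_k g(x^k)$. We write "w.h.p." for "with probability tending to one". Estimators are measurable and need only be defined w.h.p.

### 2.2. M-estimators

Let $\hat\theta$ maximize an empirical criterion $\hat\ell(\theta)$, and put

$$H=-\mathbb E\nabla^2\ell(\theta^*;x),\qquad s(x)=H^{-1}\nabla\ell(\theta^*;x).$$

The property we need to prove is

$$\hat\theta=\theta^*+\hat s+o_p(n^{-1/2}). \tag{2}$$

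**Our work.** We treat the predicted value $\theta^*+\hat s$ as a competitor to $\hat\theta$. Near $\theta^*$, the criterion is a quadratic peaked at this competitor, up to an error that is small relative to the squared distance from $\theta^*$. A nearby point that scores at least as well as the competitor must therefore be very close to it. Because the error is relative, we do not need to know the rate of $\hat\theta$ in advance.

## 3. The Distributed Setting

Sensor $i$ has a criterion $\ell^i(\cdot\,;x):\mathbb R^{\beta_i}\to[-\infty,\infty)$, finite and continuous on a fixed neighborhood of $\theta^*_{\beta_i}$, and computes

$$\hat\theta^i_{\beta_i}\in\arg\max\hat\ell^i. \tag{3}$$

Liu and Ihler assume a mean-zero score and a unique maximum, together with standard regularity conditions, left unlisted, that make (3) consistent and normal. We make these explicit. For each sensor, with its index suppressed, and for almost every $x$:

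- **(A1)** $\ell(\cdot\,;x)$ is twice differentiable at $\theta^*$. The score $\nabla\ell(\theta^*;x)$ has mean zero and finite variance, and $H$ exists and is positive definite.
- **(A2)** There is an integrable $M$ such that, for $t$ in a fixed neighborhood of $0$,
$$|\ell(\theta^*+t;x)-\ell(\theta^*;x)-t^T\nabla\ell(\theta^*;x)|\le M(x)\|t\|^2 .$$
- **(A3)** The local estimator (3) exists w.h.p. and is consistent.

Condition (A1) defines the quantities in the theorem. Asking that $H$ be positive definite rather than invertible loses nothing (Appendix A).

Condition (A2) holds whenever $\|\nabla\ell(\theta^*+t;x)-\nabla\ell(\theta^*;x)\|\le M(x)\|t\|$, by integration along a segment. It thus follows from each of the usual smoothness hypotheses: dominated second derivatives, dominated third derivatives, or a Lipschitz score (cf. van der Vaart, 1998, Theorems 5.41 and 5.21).

Condition (A3) is part of Liu and Ihler's standing setup. Section 4.2 derives it when the criterion has a single peak, and verifies all three conditions for pseudo-likelihood.

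### 3.1. One-Step Consensus

Pad $\hat\theta^i_{\beta_i}$ and the local $s$ and $H$ with zeros outside $\beta_i$, and call the results $\hat\theta^i$, $s^i$ and $H^i$. Given random matrices $\hat W^i$ that vanish outside $\beta_i\times\beta_i$, *linear consensus* is

$$\hat\theta^{\rm matrix}=\Big(\sum_i\hat W^i\Big)^{-1}\sum_i\hat W^i\hat\theta^i. \tag{4}$$

Diagonal weights give coordinatewise averaging. *Max consensus* instead sets $\hat\theta^{\max}_\alpha=\hat\theta^i_\alpha$ for a sensor $i\in\alpha$ with the largest scalar weight $\hat w^i_\alpha$.

### 3.2. Joint Optimization and ADMM

The joint estimator $\hat\theta^{\rm joint}$ maximizes $\sum_i\hat\ell^i(\theta_{\beta_i})$. The alternating direction method of multipliers (ADMM) for this problem repeats

$$\begin{aligned}
\theta^i&\leftarrow\arg\min_{\theta\in\mathbb R^{\beta_i}}\Big\{-\hat\ell^i(\theta)+(\lambda^i)^T\theta+\sum_{\alpha\in\beta_i}\tfrac{\rho^i_\alpha}{2}(\theta_\alpha-\bar\theta_\alpha)^2\Big\},\\
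\bar\theta_\alpha&\leftarrow\sum_{i\in\alpha}\rho^i_\alpha\theta^i_\alpha\Big/\sum_{i\in\alpha}\rho^i_\alpha,\qquad
\lambda^i_\alpha\leftarrow\lambda^i_\alpha+\rho^i_\alpha(\theta^i_\alpha-\bar\theta_\alpha).
\end{aligned}$$

The penalties $\rho^i_\alpha>0$ may be random, provided they converge in probability to positive constants.

**Theorem 3.1.** *Assume (A3), and start from $\lambda^i=0$ and a consistent $\bar\theta$. Then $\bar\theta$ is consistent after any fixed number of iterations. If the starting value and the local estimators are $\sqrt n$-consistent, so is each iterate.*

## 4. Asymptotic Analysis

We now state the main theorem and its two companions.

**Theorem 4.1** (Linear Consensus). *Assume (A1)–(A3). Let $\hat W^i\stackrel p\to W^i$, with $W=\sum_iW^i$ invertible, and put $z(x)=W^{-1}\sum_iW^is^i(x)$. Then*

$$\hat\theta^{\rm matrix}=\theta^*+\hat z+o_p(n^{-1/2}). \tag{5}$$

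*In particular, $\hat\theta^{\rm matrix}$ is consistent, and*

$$\sqrt n(\hat\theta^{\rm matrix}-\theta^*)\rightsquigarrow\mathcal N\Big(0,\ \operatorname{var}\Big[\big(\textstyle\sum_iW^i\big)^{-1}\sum_iW^is^i\Big]\Big).$$

The weights need not be symmetric or positive. They may depend on all the data and converge arbitrarily slowly.

**Corollary 4.2.** *Assume (A1)–(A3). If $\hat W^i\stackrel p\to H^i$ and $\hat\theta^{\rm joint}$ is consistent, then $\hat\theta^{\rm matrix}-\hat\theta^{\rm joint}=o_p(n^{-1/2})$. Both have asymptotic variance $\operatorname{var}[(\sum_iH^i)^{-1}\sum_i\nabla\ell^i(\theta^*)]$.*

**Theorem 4.3.** *Under (A1)–(A3), $\hat\theta^{\max}$ is consistent. If the weights $\hat w^i_\alpha$, $i\in\alpha$, converge in probability to constants with a unique maximum at $i_0$, then $\sqrt n(\hat\theta^{\max}_\alpha-\theta^*_\alpha)\rightsquigarrow\mathcal N(0,\operatorname{var}(s^{i_0}_\alpha))$.*

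### 4.1. Proof of the Main Theorem

In Steps 1 and 2 we fix a sensor, drop its index, and work in $\mathbb R^{\beta_i}$ with the norm $\|t\|^2=t^THt$. This changes $M$ only by a constant factor.

By (A1), $\hat s=O_p(n^{-1/2})$, and by (A3), $\hat\theta-\theta^*=o_p(1)$. Choose constants $\delta_n\to0$ slowly enough that both vectors lie in $B_n=\{t:\|t\|\le\delta_n\}$ w.h.p.

**Step 1: Complete the square.** Let $r(t;x)$ be $\ell(\theta^*+t;x)$ minus its second-order Taylor polynomial at $t=0$, and put

$$\omega_n(x)=\sup_{0\ne t\in B_n}|r(t;x)|/\|t\|^2 .$$

Twice differentiability gives $\omega_n(x)\to0$. For large $n$, (A2) and integrability of the Hessian give an integrable bound on $\omega_n$ that does not depend on $n$. Hence $\mathbb E\omega_n\to0$, and $\hat\omega_n\stackrel p\to0$ by Markov's inequality. Also $\nabla^2\hat\ell(\theta^*)\stackrel p\to-H$ by the law of large numbers, so

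$$\varepsilon_n:=2\hat\omega_n+\max_{\|v\|=1}\big|v^T(\nabla^2\hat\ell(\theta^*)+H)v\big|\stackrel p\to0 .$$

Put $F(t)=2[\hat\ell(\theta^*+t)-\hat\ell(\theta^*)]$. Since $\nabla\hat\ell(\theta^*)=H\hat s$ and $2t^TH\hat s-\|t\|^2=\|\hat s\|^2-\|t-\hat s\|^2$, averaging the Taylor expansions gives

$$\Big|F(t)-\|\hat s\|^2+\|t-\hat s\|^2\Big|\le\varepsilon_n\|t\|^2\qquad\text{for all }t\in B_n. \tag{6}$$

**Step 2: Compare.** W.h.p., $\hat s\in B_n$ and $\varepsilon_n\le1/4$. On this event, let $t\in B_n$ satisfy $F(t)\ge F(\hat s)$. Applying (6) at $t$ and at $\hat s$,

$$\|t-\hat s\|^2\le\varepsilon_n\big(\|t\|^2+\|\hat s\|^2\big)\le2\varepsilon_n\|t-\hat s\|^2+3\varepsilon_n\|\hat s\|^2 .$$

Since $2\varepsilon_n\le1/2$, it follows that

$$\|t-\hat s\|^2\le6\varepsilon_n\|\hat s\|^2. \tag{7}$$

The point $t=\hat\theta-\theta^*$ maximizes $F$ and lies in $B_n$ w.h.p., so it satisfies (7). The right side is $o_p(1/n)$, which proves (2).

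**Step 3: Average.** The matrix $\hat W=\sum_i\hat W^i$ is invertible w.h.p., and $\hat W^{-1}\hat W^i\stackrel p\to W^{-1}W^i$. Each $\hat W^i$ reads only the coordinates in $\beta_i$, where (2) holds. Therefore

$$\begin{aligned}
\hat\theta^{\rm matrix}-\theta^*&=\sum_i\hat W^{-1}\hat W^i(\hat\theta^i-\theta^*)\\
&=\sum_i\big(W^{-1}W^i+o_p(1)\big)\big(\hat s^i+o_p(n^{-1/2})\big)=\hat z+o_p(n^{-1/2}).
\end{aligned}$$

The vectors $z(x^k)$ are i.i.d. with mean zero and finite variance. The central limit theorem and Slutsky's lemma finish the proof. $\square$

### 4.2. Illustration on Pseudo-likelihood

Inequality (7) applies to every point of $B_n$ that does as well as the competitor. It can therefore also locate the maximizer when consistency is not known.

**Proposition 4.4.** *Assume (A1) and (A2). Suppose that, w.h.p., either $\hat\ell^i$ has a maximizer that is its only local maximizer, or $\hat\ell^i$ is concave. Then (A3) holds.*

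For the conditional likelihoods of Besag (1975), which are Liu and Ihler's main case, only a nondegeneracy condition remains.

**Proposition 4.5.** *Let $\ell^i=\log p(x_i|x_{\mathcal N(i)};\theta_{\beta_i})$ in model (1). Suppose that $Z$ is finite near $\theta^*$ and that each local matrix $H$ is invertible. Then (A1)–(A3) hold, $\hat\theta^{\rm joint}$ is consistent, and the padded plug-in Hessians $\hat H^i=-\nabla^2\hat\ell^i(\hat\theta^i_{\beta_i})$ converge in probability to $H^i$.*

Thus all the results above apply to pseudo-likelihood, for discrete or continuous variables and with possibly unbounded statistics.

## 5. Related Work

Theorems 3.1, 4.1 and 4.3 and Corollary 4.2 are due to Liu & Ihler (2012), apart from the explicit conditions and remainder rates. They refer to van der Vaart (1998) for local asymptotics and give their proofs in a supplement. We were unable to consult the supplement's proof of Theorem 4.1, so we compare with the established proofs of (2). Step 3 is routine and is common to all routes.

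| Route to (2) | Steps that Section 4.1 avoids |
|---|---|
| Score equation (Cramér, 1946; Newey & McFadden, 1994, Thm. 3.1; van der Vaart, 1998, Thm. 5.41) | Stationarity, a mean-value expansion, control of derivatives at random points, and inversion of a random Hessian |
| Quadratic approximation (Pollard, 1984, Ch. VII; van der Vaart, 1998, Thm. 5.23) | A preliminary proof of the $\sqrt n$ rate, and empirical-process bounds on the remainder |
| Convexity (Hjort & Pollard, 1993) | The passage from pointwise to uniform convergence, which requires concavity |
| Fixed points (Kuchibhotla, 2018) | A contraction argument, with Hessian bounds throughout a ball |

The second route is the closest to ours. Completing the square and comparing with the peak of the quadratic are taken from it. The shrinking-ball argument in Step 1 is also classical; Newey & McFadden (1994, Lemma 4.3) use it for averages at estimated parameters. Spokoiny (2012) brackets a criterion between two quadratics, as (6) does. Obtaining consistency and normality from one argument, as in Proposition 4.4, follows Hjort and Pollard. The comparison we use for ADMM is a standard property of proximal steps.

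We claim none of these devices as new. The simplification comes from keeping the error in the relative form (6), which is elementary to establish and can be absorbed in (7), so that no separate rate argument is needed.

The second and third routes also cover criteria that violate (A2), such as absolute deviations, with $H$ redefined as the curvature of the expected criterion. Step 3 uses only (2), so the conclusion of Theorem 4.1 holds there too, but we do not simplify the proof of (2) in that setting.

On combining estimators more generally, Mizrahi et al. (2014) give conditions for consistency of distributed composite-likelihood methods. Lavancier & Rochet (2016) and Guerre & Wang (2026) study averaging with estimated weights.

## 6. Conclusion

The limit law of linear consensus follows from a Taylor expansion at the true parameter, one comparison per sensor, and the ordinary central limit theorem. The proof evaluates no derivative away from $\theta^*$. Since (7) is a deterministic consequence of (6), tail bounds on $\varepsilon_n$ and $\hat s$ would be a natural starting point for a finite-sample version.

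## A. Proofs of the Companion Results

The proof in Section 4.1 uses nothing from this appendix.

**Proof of Theorem 3.1.** Fix $i$ and work in $\mathbb R^{\beta_i}$. Put $\|v\|_\rho^2=\sum_\alpha\rho^i_\alpha v_\alpha^2$ and $c_\alpha=\bar\theta_\alpha-\lambda^i_\alpha/\rho^i_\alpha$. The updated $\theta^i$ minimizes $-\hat\ell^i(\theta)+\frac12\|\theta-c\|_\rho^2$, while $\hat\theta^i$ minimizes the first term alone. Comparing the two points gives $\|\theta^i-c\|_\rho\le\|\hat\theta^i-c\|_\rho$, and hence

$$\|\theta^i-\theta^*\|_\rho\le\|\hat\theta^i-\theta^*\|_\rho+2\|c-\theta^*\|_\rho .$$

If $\bar\theta-\theta^*$ and all the $\lambda^i$ are $o_p(1)$ before an iteration, then so is each updated $\theta^i-\theta^*$. The two linear updates pass this property to the new $\bar\theta-\theta^*$ and $\lambda^i$, and induction proves the first claim. The same argument works with $O_p(n^{-1/2})$ in place of $o_p(1)$. $\square$

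**Proof of Corollary 4.2.** The blocks $\beta_i$ cover $\mathcal I$, so $\sum_iH^i$ is positive definite and the criterion $\sum_i\ell^i$ satisfies (A1)–(A3). Steps 1 and 2 give (2) for $\hat\theta^{\rm joint}$, with $s=(\sum_iH^i)^{-1}\sum_i\nabla\ell^i(\theta^*)$. Since $H^is^i=\nabla\ell^i(\theta^*)$, this $s$ equals the $z$ in (5). $\square$

**Proof of Theorem 4.3.** We have $|\hat\theta^{\max}_\alpha-\theta^*_\alpha|\le\max_{i\in\alpha}|\hat\theta^i_\alpha-\theta^*_\alpha|\stackrel p\to0$. Under the condition on the weights, $\hat\theta^{\max}_\alpha=\hat\theta^{i_0}_\alpha$ w.h.p. Now apply (2) and the central limit theorem. $\square$

**Proof of Proposition 4.4.** Take $\delta_n=n^{-1/4}$. The derivations of (6) and (7) do not use (A3). W.h.p., $\varepsilon_n\le1/4$ and $3\|\hat s\|<\delta_n$.

Let $S=\{t:F(t)\ge F(\hat s)\}$. By (7), every $t\in S\cap B_n$ has $\|t\|\le3\|\hat s\|$, so $S$ misses the boundary of $B_n$. The continuous function $F$ attains its maximum over $B_n$ at a point of $S$. That point is interior, and so is a local maximizer.

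In the first case, this point must be $\hat\theta-\theta^*$. In the concave case, $S$ is convex, contains $\hat s$ and misses the boundary of $B_n$, so $S\subset B_n$. Global maximizers then exist and all lie in $B_n$. $\square$

**Proof of Proposition 4.5.** Here norms are Euclidean. Write $u=u_{\beta_i}(x)$, and let $\mathbb E_i$ denote conditional expectation given $(x_j)_{j\ne i}$. Then

$$\ell^i(\theta^*+t;x)-\ell^i(\theta^*;x)=t^Tu-K(t),\qquad K(t)=\log\mathbb E_ie^{t^Tu}.$$

The function $K$ is convex by Hölder's inequality. Since $Z$ is finite near $\theta^*$, we have $\mathbb Ee^{4c\|u\|}<\infty$ for some $c>0$. Hence $K$ is almost surely smooth on $\|t\|<4c$, and the score $u-\mathbb E_iu$ has mean zero and finite variance.

The matrix $\nabla^2K(t)$ is the covariance of $u$ under the tilted conditional law. Jensen's inequality gives $1/\mathbb E_ie^{t^Tu}\le\mathbb E_ie^{-t^Tu}$, so for $\|t\|\le c$,

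$$\|\nabla^2K(t)\|\le\frac{\mathbb E_i[\|u\|^2e^{t^Tu}]}{\mathbb E_ie^{t^Tu}}\le\mathbb E_i\big[\|u\|^2e^{c\|u\|}\big]\,\mathbb E_i\big[e^{c\|u\|}\big]=:M(x).$$

Both factors are square-integrable, so $\mathbb EM<\infty$, and Taylor's theorem gives (A2). The matrix $H=\mathbb E\nabla^2K(0)$ is positive semidefinite and invertible, which completes (A1). Proposition 4.4 gives (A3). Applied to the concave criterion $\sum_i\ell^i$, it also gives consistency of $\hat\theta^{\rm joint}$.

Finally, $\sup_{t\in B_n}\|\nabla^2K(t)-\nabla^2K(0)\|$ tends to zero and is at most $2M$ for large $n$. As in Step 1, its sample average is $o_p(1)$. The law of large numbers at $t=0$ then yields $\hat H^i\stackrel p\to H^i$. $\square$

**Invertibility suffices in (A1).** Assume (A1)–(A3) with the symmetric matrix $H$ only invertible, and suppose that $v^THv<0$ for some $v$. By (A2) and dominated convergence,

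$$\tau^{-2}\,\mathbb E[\ell(\theta^*+\tau v)-\ell(\theta^*)]\to-\tfrac12v^THv>0\qquad(\tau\to0).$$

Fix a small $\tau$ for which the expectation is some $b>0$. Maximality and the law of large numbers give $\hat\ell(\hat\theta)-\hat\ell(\theta^*)\ge b+o_p(1)$. But by (A2) and (A3), w.h.p.,

$$\hat\ell(\hat\theta)-\hat\ell(\theta^*)\le(\hat\theta-\theta^*)^T\nabla\hat\ell(\theta^*)+\hat M\|\hat\theta-\theta^*\|^2=o_p(1).$$

This is a contradiction, so $H$ is positive semidefinite. Being invertible, it is positive definite. $\square$
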